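# From Cournot-Nash equilibria to central places: honeycombs and power laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cournot-Nash equilibria with congestion and mimetism can be found by minimising a potential built on optimal transport. We describe the minimisers for uniformly distributed types on a flat two-dimensional torus, a quadratic transport cost, a power congestion of exponent larger than one and a radial attraction of short range, in the scaling of a sparse population. We prove that: 1) if transport is cheap enough, and the range is then taken small enough, the least potential per unit area over all tori is attained only by an exactly periodic honeycomb of identical cities; 2) in the limit of vanishing range, cities exist if and only if the transport cost is below an explicit threshold. On an explicit interval below this threshold there are infinitely many cities, and the population outside the $n$ largest lies between two negative powers of $n$.

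**Keywords:** Cournot-Nash equilibria, Monge-Kantorovich problem, central place theory, crystallisation, city-size distribution.

## 1. Introduction

Since Christaller and Lösch [7, 17], economic geography has expected two things from a population spread over a featureless plain: cities with hexagonal market areas, and a hierarchy of city sizes. It is natural to ask whether either follows from the non-cooperative behaviour of agents.

Games with a continuum of players give a setting for this question. In the benchmark model of Blanchet and Carlier [2, 3], an agent pays a transport cost from her type to her strategy, suffers from congestion and benefits from being close to others. For symmetric interactions, they showed that the minimisers of a potential involving the Monge-Kantorovich problem are Cournot-Nash equilibria. They obtained uniqueness and numerical methods under convexity assumptions, and pointed out that the outcome of the competition between attraction and repulsion is hard to predict. Short-range attraction falls outside these convexity assumptions.

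Hexagons have been obtained in economic models on finite grids, by bifurcation analysis [15] or by comparing the potentials of symmetric candidates [18]. Power laws for city sizes have been derived from the presence of many different industries [14, 21].

The closest mathematical work is that of Bourne, Peletier and Theil [5], extended by Bourne and Cristoferi [4]. They prove that the triangular lattice is optimal for a transport cost plus $\sum_i\sqrt{m_i}$, among atomic measures $\sum_i m_i\delta_{x_i}$. There, cities are points by assumption, and their postulated cost rules out small ones. More recently, exact lattices of droplets of positive size were found in the planar liquid drop model on compatible tori [20], where interfaces are sharp and the repulsion is Coulombic.

This article shows that the benchmark model produces both phenomena, with nothing postulated about the number, size or shape of the cities.

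- When transport is cheap and the range of attraction is small but positive, minimisers on compatible tori are exact honeycombs. The smallness conditions do not depend on the size of the torus (Theorem 2.1).
- When transport is almost too expensive for cities to exist, minimisers develop, as the range vanishes, an infinite hierarchy of cities obeying two-sided power bounds (Theorem 2.2).

Section 2 contains the model and the statements. Section 3 studies an isolated city. In Section 4 we prove Theorem 2.1: Kantorovich duality separates each city from its market area, and symmetry cancels their coupling to first order. Section 5 proves Theorem 2.2.

## 2. Cournot-Nash equilibria

Types and strategies belong to a flat torus $\mathbb T=\mathbb R^2/\Gamma$ with distance $d$. The type distribution $\mu$ is the Lebesgue measure, which we do not normalise. Measures on $\mathbb T$ are identified with periodic measures on $\mathbb R^2$.

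Throughout, $\alpha>1$ and $K(z)=k(|z|)$, where

$$k \text{ is Lipschitz},\qquad k'<0 \text{ a.e. on }(0,1),\qquad k=0\text{ on }[1,\infty).$$

Set $K_\varepsilon=K(\cdot/\varepsilon)$ for $0<\varepsilon<1$. For $\tau>0$, the cost is

$$F(\theta,x,\nu)=\tau d(\theta,x)^2+V(\nu,x),\qquad V(\nu,\cdot)=(\varepsilon^2\nu)^\alpha-K_\varepsilon*\nu .$$

If lengths are measured in units of the range $\varepsilon$, this is the model with congestion $\nu^\alpha$, kernel $-K$, transport coefficient $\tau\varepsilon^2$ and mean population density $\varepsilon^2$.

**Definition 2.1 (Cournot-Nash equilibrium).** An equilibrium is a transport plan $\gamma$ from $\mu$ to some $\nu\in L^{\alpha+1}$ such that

$$F(\theta,x,\nu)=\varphi(\theta):=\operatorname*{ess\,inf}_{y}F(\theta,y,\nu)\quad\text{for $\gamma$-a.e. }(\theta,x).$$

The potential of [2] is defined, for densities of mass $|\mathbb T|$, by

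$$E_\varepsilon(\nu)=\tau\mathcal W_2^2(\mu,\nu)+J_\varepsilon(\nu),\qquad J_\varepsilon(\nu)=\frac{\varepsilon^{2\alpha}}{\alpha+1}\int_{\mathbb T}\nu^{\alpha+1}-\frac12\int_{\mathbb T}\nu\,K_\varepsilon*\nu .$$

Minimisers exist by the direct method. As in [2], the optimal plan $\gamma$ to a minimiser is an equilibrium. Indeed, differentiating along $(1-t)\gamma+t\gamma'$ gives $\int F\,d\gamma\le\int F\,d\gamma'$ for every plan $\gamma'$ from $\mu$ to a bounded density, and the infimum of the right-hand side is $\int\varphi\,d\mu$.

Our results concern these minimising equilibria. There are others: $\nu=\mu$ always gives one.

**Theorem 2.1 (Cheap transport produces an exact honeycomb).** *There is $\tau_0(\alpha,K)>0$ and, for each $\tau<\tau_0$, there is $\varepsilon_0(\alpha,K,\tau)>0$ with the following property. For every $\varepsilon<\varepsilon_0$ there are a number $e_\varepsilon<0$, a regular hexagon $H$ centred at $0$, and a continuous compactly supported density $\rho_\varepsilon$ with mass $|H|$ and the symmetries of $H$, such that on every flat torus and for every $\nu$,*

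$$E_\varepsilon(\nu)\ge e_\varepsilon|\mathbb T|.$$

*Equality holds if and only if, up to a rigid motion,*

$$\nu=\sum_{z\in\Lambda}\varepsilon^{-2}\rho_\varepsilon\Big(\frac{\cdot-z}{\varepsilon}\Big),\tag{2.1}$$

*where $\Lambda$ is the lattice of centres of the tiling by translates of $H$. In particular, if $\Gamma\subset\Lambda$, every minimiser has this form. The equilibrium is then pure, and the types in each hexagon all choose the city at its centre.*

A bound on the defects for incompatible tori is given at the end of Section 4.

**Theorem 2.2 (Costly transport produces a hierarchy).** *Fix $\mathbb T$ and $\tau$, and let $\nu$ be a weak-$*$ cluster point of minimisers of $E_\varepsilon$ as $\varepsilon\to0$. Let $m_1\ge m_2\ge\cdots$ be the masses of its atoms, completed by zeros if necessary, and set $\Sigma_n=|\mathbb T|-\sum_{i\le n}m_i$ for $n\ge1$.*

1. *If $\tau\ge\pi k(0)$, then $\nu=\mu$.*
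2. *If $\tau<\pi k(0)$, then $\nu$ is purely atomic and $\Sigma_n\le Cn^{-a}$ for some $a,C>0$.*
3. *If $\frac{3\sqrt3}{2}k(0)<\tau<\pi k(0)$, then $\nu$ has infinitely many atoms and $\Sigma_n\ge cn^{-b}$ for some $b,c>0$.*
4. *There is a universal $q_0<1$ such that one can take $b=4/5$ whenever $q_0\pi k(0)<\tau<\pi k(0)$. In that case $\sum_i\sqrt{m_i}=\infty$, so the market areas have infinite total perimeter.*

We do not claim that $a$ and $b$ can be taken equal, and we do not locate the transition between the two regimes.

## 3. An isolated city

For a density $\rho\ge0$ on $\mathbb R^2$, of mass $m(\rho)$, set

$$J(\rho)=\frac1{\alpha+1}\int\rho^{\alpha+1}-\frac12\int\rho\,K*\rho,\qquad g(m)=\inf_{m(\rho)=m}J(\rho).$$

A city $\varepsilon^{-2}\rho((\cdot-x)/\varepsilon)$ with *profile* $\rho$ has energy $J(\rho)$. We also set

$$\bar e=\max_{t\ge0}\Big(\frac{\|K\|_1}{2}t-\frac{t^\alpha}{\alpha+1}\Big)>0,\qquad S(m)=g(m)+\bar e m .$$

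Identify $\mathbb R^2$ with $\mathbb C$. Convolution by $K$ maps $\eta(r)e^{ij\vartheta}$ to $e^{ij\vartheta}\int K_j(r,s)\eta(s)s\,ds$, where

$$K_j(r,s)=\int_0^{2\pi}K(r-se^{i\vartheta})\cos j\vartheta\,d\vartheta .$$

This vanishes when $|r-s|\ge1$. Integrating by parts and using $|\sin j\vartheta|<j\sin\vartheta$ on $(0,\pi)$, we get

$$|K_j(r,s)|<K_1(r,s)\qquad(j\ge2,\quad r,s>0,\quad |r-s|<1).\tag{3.1}$$

### 3.1. Prescribed population

**Lemma 3.1.**

1. *The function $g$ is continuous, and $g(m)/m$ is negative and strictly decreasing. Moreover $g(m)>-k(0)m^2/2$, and the two sides are equivalent as $m\to0$.*
2. *The infimum $g(m)$ is attained. Up to translation, each minimiser is radial and satisfies $\rho^\alpha=(K*\rho-\lambda)_+$ with $0<\lambda\le k(0)m$. Its support is a disc $\overline B_L$, with $L$ bounded when $m$ is, and $\zeta:=-(K*\rho)'>0$ on $(0,L+1)$. Finally,*
$$\begin{aligned}g(tm)&\le g(m)+\lambda m(1-t)+o(|1-t|)&&(t\to1),\\ g(tm)&\le g(m)+k(0)m^2(1-t)&&(0\le t\le1).\end{aligned}\tag{3.2}$$
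3. *The function $S$ is nondecreasing, and $S(m)\sim\sigma\sqrt m$ as $m\to\infty$ for some $\sigma>0$.*

*Proof.* The quotient $g(m)/m^2$ is an infimum, over probability densities, of affine functions of $m^{\alpha-1}$. This gives continuity, the non-strict lower bound and the behaviour at $0$. A small constant density on a large disc gives $g<0$.

By Riesz's inequality we may restrict the infimum to radially nonincreasing $\rho$. For these,

$$\frac1tJ\big(\rho(\cdot/\sqrt t)\big)=\frac1{\alpha+1}\int\rho^{\alpha+1}-\frac12\int K(z)\,(\rho*\rho)(z/\sqrt t)\,dz$$

is strictly decreasing in $t$, since $\rho*\rho$ is radially nonincreasing with a strict maximum at $0$. Hence $g(m)/m$ is nonincreasing.

A radially nonincreasing minimising sequence is dominated by $C\min(r^{-2},r^{-2/(\alpha+1)})$, so a subsequence converges a.e. and in $L^2$. The limit has mass $m'\in(0,m]$ and energy at most $g(m)$. Since $g(m)\le\frac m{m'}g(m')$ and $g<0$, we get $m'=m$. This proves existence, and the strict inequalities in 1 follow.

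Let $\rho$ be a radially nonincreasing minimiser. The Euler-Lagrange equation is the stated one, with $\lambda m=\int\rho K*\rho-\int\rho^{\alpha+1}\le k(0)m^2$. The competitor $t\rho$ gives (3.2). Since $g(tm)\ge tg(m)$ for $t<1$, we have $\lambda\ge-g(m)/m>0$. Thus the support is compact. If $L>1$ then

$$-g(m)/m\le(K*\rho)(L)\le\frac{\|K\|_1m}{\pi(L-1)^2},$$

which bounds $L$. Next,

$$\zeta(r)=\int K_1(r,s)\,s\,|d\rho(s)|.\tag{3.3}$$

Hence $\zeta>0$ for $r>0$ with $|r-L|<1$. So $\rho$ is strictly decreasing at such points of its support, and iteration gives $\zeta>0$ on $(0,L+1)$.

Any other minimiser gives equality in Riesz's inequality. We use Burchard's theorem [6]: if $R$ and the radii of the rearrangements of two sets $A,A'$ satisfy the strict triangle inequalities, then equality for $\iint_{A\times A'}1_{|x-y|<R}$ forces $A$ and $A'$ to be concentric discs, up to null sets. The radius $r_t$ of the rearranged level set $\{\rho>t\}$ is continuous in $t$. Applying the theorem to almost all nearby levels shows that the minimiser is radial about some point.

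For 3, comparison of discs with half-planes gives

$$(K*1_{B_r})(s)+(K*1_{B_s})(r)\le\|K\|_1.$$

Integrating $t^\alpha+\lambda=\int_0^{\rho(0)}(K*1_{B_{r_{t'}}})(r_t)\,dt'$ over $t\in(0,\rho(0))$ then yields $\lambda\le\bar e$. By (3.2), the lower left Dini derivative of the continuous function $S$ is nonnegative. So $S$ is nondecreasing.

The asymptotics are a radial case of the surface tension limit of Alberti and Bellettini [1]. We have

$$J(\rho)+\bar e\,m(\rho)=\int f_0(\rho)+\frac14\iint K(x-y)(\rho(x)-\rho(y))^2,$$

where $f_0(t)=\bar et-\|K\|_1t^2/2+t^{\alpha+1}/(\alpha+1)\ge0$ vanishes only at $0$ and at one point $\bar\rho>0$. Let $\sigma_1$ be the infimum of

$$\int_{\mathbb R} f_0(q)+\frac14\iint K(z)\big(q(t+z_1)-q(t)\big)^2dz\,dt$$

over nonincreasing $q:\mathbb R\to[0,\bar\rho]$ with $q(0^-)\ge\bar\rho/2\ge q(0^+)$. By Helly's theorem and Fatou's lemma it is attained, hence positive. Replace a minimiser $q$ by its limits outside a large interval and use the competitors $q(|y|-r)$. This gives $S(m)\le(2\pi\sigma_1+o(1))\sqrt{m/(\pi\bar\rho)}$.

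Conversely, let $\rho$ be a minimiser and write $\{\rho>\bar\rho/2\}=B_r$. For every $\eta>0$,

$$|t-\bar\rho1_{t>\bar\rho/2}|\le\eta1_{t>\bar\rho/2}+C_\eta f_0(t),$$

so $m\sim\pi\bar\rho r^2$. Helly's theorem and Fatou's lemma, applied to $\min(\bar\rho,\rho(r+\cdot))$, give $\liminf S(m)/(2\pi r)\ge\sigma_1$. ∎

### 3.2. Optimal population

Let $c_6=5/(18\sqrt3)$ be the second moment of the regular hexagon of unit area, and set

$$e_*=\inf_{m>0}\Big(\tau c_6m+\frac{g(m)}m\Big).$$

Until the end of Section 4, $\tau$ is small enough that $e_*<0$. The infimum is then attained.

For a radial function $h$, let $\bar h(r)$ be its mean over $B_r$ and let $h^\sharp=h-\bar h$. For radial locally integrable functions bounded near $0$, whenever the integrals are defined,

$$\int_{B_r}hw=\int_{B_r}h^\sharp w^\sharp+|B_r|\,\bar h(r)\bar w(r),\qquad (K*h)^\sharp(r)=\int_0^\infty K_2(r,s)h^\sharp(s)s\,ds.\tag{3.4}$$

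The first identity follows by differentiation in $r$. The second says that the Beurling transform commutes with convolution. Indeed, $\Psi_h(z)=z\bar h(|z|)$ satisfies $\partial_z\Psi_h=h$ and $\partial_{\bar z}\Psi_h=e^{2i\vartheta}h^\sharp$. The first of these relations and rotational symmetry give $K*\Psi_h=\Psi_{K*h}$, and we apply $\partial_{\bar z}$.

**Lemma 3.2 (Uniqueness).** *Up to translation, $\tau c_6m(\rho)+J(\rho)/m(\rho)$ has a unique minimiser.*

*Proof.* We use the interpolation of Delgadino, Yan and Yao [8], letting the mass vary as well. Let $\chi_a$ be the uniform probability density on the centred disc of area $1/a$, and let $G(a,b)=\int\chi_a\,K*\chi_b$. Write $a=1/(\pi r^2)$ and $b=1/(\pi s^2)$.

For radial $v$, the first two derivatives of $a\mapsto\int v\chi_a$ are $-v^\sharp(r)/a$ and $rv'(r)/(2a^2)$. Since $\chi_b^\sharp(s')=-1_{s'>s}/(\pi s'^2)$, formulas (3.3) and (3.4) give

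$$D^2G=-\frac1{2\pi ab}\begin{pmatrix}(r/s)^3K_1&-K_2\\-K_2&(s/r)^3K_1\end{pmatrix}.$$

By (3.1), $G$ is concave, with negative definite Hessian where $|r-s|<1$.

Represent a radially decreasing $\rho$ of mass $m$ by the convex increasing function $\ell$ on $[0,1]$ defined by $\int\min(\rho,\ell(t))=mt$. Then $\rho=m\int_0^1\chi_{\ell'(t)/m}\,dt$ and

$$\frac{J(\rho)}m=\int_0^1\ell^\alpha-\frac m2\int_0^1\!\!\int_0^1G\Big(\frac{\ell'(t)}m,\frac{\ell'(t')}m\Big)dt\,dt'.$$

Both terms are convex in $(m,\ell)$. The first is strictly convex in $\ell$, so two minimisers have the same $\ell$. For fixed $\ell$, the second is strictly convex in $m$, because of the pairs $(t,t')$ near the diagonal. ∎

Denote the centred minimiser by $\rho_*$ and its mass by $m_*$, with $\lambda,L,\zeta$ as in Lemma 3.1. Differentiation along $t\rho_*$ gives

$$J(\rho_*)+\lambda m_*=\tau c_6m_*^2,\qquad\text{hence}\qquad\lambda=2\tau c_6m_*-e_*.\tag{3.5}$$

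Let $\omega=1/(\alpha\rho_*^{\alpha-1})$ on $B_L$ and $\omega=0$ elsewhere. It is integrable because $\zeta(L)>0$.

**Lemma 3.3 (Non-degeneracy).** *Let $Q(h)=\int_{B_L}h^2/\omega-\int h\,K*h$. If $w$ is continuous on $\overline B_L$ and $h=\omega w\ne0$, then*

$$Q(h)+2\tau c_6\Big(\int h\Big)^2+2\Big|\int yh\Big|^2>0.$$

*Proof.* The form splits over angular Fourier modes. On mode $j$, $Q$ equals $2\pi Q_j$, where

$$Q_j(\eta)=\int_0^L\frac{|\eta|^2}\omega r\,dr-\iint K_j(r,s)\eta(r)\overline{\eta(s)}\,rs\,dr\,ds.$$

Write $\eta=\xi\omega\zeta$ and $d\varkappa=\omega\zeta\, r\,dr$. Since $-\rho_*'=\omega\zeta$, formula (3.3) gives

$$Q_j(\eta)=\iint\Big[K_1\frac{|\xi(r)|^2+|\xi(s)|^2}2-K_j\operatorname{Re}\big(\xi(r)\overline{\xi(s)}\big)\Big]d\varkappa(r)d\varkappa(s).$$

Thus $Q_j$ is positive definite for $j\ge2$. The form $Q_1$ is nonnegative and vanishes only for constant $\xi$. These null directions are the derivatives of $\rho_*$, whose first moments are not zero.

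It remains to treat radial $h$. Write $h=h_0+t\rho_*$ with $\int h_0=0$. Let $d\varpi=-d(\alpha\rho_*^{\alpha-1})$, a positive measure on $(0,L)$. On $B_L$,

$$\frac1\omega=\int1_{B_r}\,d\varpi(r),\qquad(\alpha-1)\rho_*^\alpha=\int1_{B_r}\,\rho_*(r)\,d\varpi(r).$$

With $Z=\int\rho_*^{\alpha+1}$, the identities (3.4) and the Euler-Lagrange equation give

$$\begin{aligned}Q(h_0)&=2\pi Q_2(h_0^\sharp)+\int|B_r|\bar h_0^2\,d\varpi,\\ Q(h_0,\rho_*)&=\int|B_r|\bar h_0\rho_*\,d\varpi,\\ Q(\rho_*)&=(\alpha-1)Z-\lambda m_*=\int|B_r|\rho_*^2\,d\varpi+\tfrac{\alpha-1}{\alpha+1}Z-\lambda m_*.\end{aligned}$$

The last two terms add up to $-2(J(\rho_*)+\lambda m_*)$. By (3.5),

$$Q(h)+2\tau c_6\Big(\int h\Big)^2=2\pi Q_2(h_0^\sharp)+\int|B_r|(\bar h_0+t\rho_*)^2d\varpi .$$

If this vanishes, then $h_0^\sharp=0$. So $h_0$ is constant on $B_L$, hence zero, and then $t=0$. ∎

For related stability results on aggregation-diffusion energies, see [9].

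### 3.3. Small external potentials

Fix $D>L+1$ and $0<m_-<m_*<m_+$. Let $\mathcal A$ be the weak-$*$ compact convex set of nonnegative measures on $\overline B_D$ with mass in $[m_-,m_+]$. We put $J=+\infty$ outside $L^{\alpha+1}$ and define

$$\mathcal G_W(\rho)=J(\rho)+\tau c_6m(\rho)^2-e_*m(\rho)+\Big|\int y\rho\Big|^2+\int W\rho .$$

By Lemma 3.2, $\rho_*$ is the only minimiser of $\mathcal G_0$.

**Lemma 3.4 (Stability).** *There is $\eta>0$ such that, for $\|W\|_{W^{1,\infty}(B_D)}\le\eta$, the functional $\mathcal G_W$ has a unique minimiser $\rho_W$ in $\mathcal A$. It is continuous on $\mathbb R^2$, and*

$$\mathcal G_W(\rho)\ge\mathcal G_W(\rho_W)+\eta\big(m(\rho)-m(\rho_W)\big)^2\qquad(\rho\in\mathcal A).$$

*Proof.* Let $W_n\to0$ in $W^{1,\infty}$ and $\eta_n\to0$. Let $\rho_n$ minimise $\mathcal G_{W_n}$, and let $\tilde\rho_n$ minimise $\mathcal G_{W_n}-\eta_n(m(\cdot)-m(\rho_n))^2$. It suffices to show that they coincide and are continuous for large $n$.

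Both converge weakly to $\rho_*$, so the mass constraints are eventually inactive. With $\beta(s)=s_+^{1/\alpha}$, we get $\rho_n=\beta(v_n)$ on $B_D$, where

$$v_n=K*\rho_n+e_*-2\tau c_6m(\rho_n)-2y\cdot\int y'\rho_n-W_n .$$

Likewise $\tilde\rho_n=\beta(\tilde v_n)$, with the additional term $2\eta_n(m(\tilde\rho_n)-m(\rho_n))$. By (3.5), $v_n$ and $\tilde v_n$ tend uniformly to $v=K*\rho_*-\lambda$. Hence the densities converge uniformly, and then $v_n,\tilde v_n\to v$ in $W^{1,\infty}$. Since $v<0$ outside $\overline B_L$, continuity follows.

Write $\tilde\rho_n-\rho_n=\omega_n(\tilde v_n-v_n)$, where

$$\omega_n=\int_0^1\beta'(v_{n,t})\,dt,\qquad v_{n,t}=(1-t)v_n+t\tilde v_n.$$

Away from the circle $|y|=L$, we have $\omega_n\to\omega$ uniformly. Near it, $\partial_rv_{n,t}\le-c$, so along each ray

$$\int_{L-s}^{L+s}\beta'(v_{n,t})\,dr\le c^{-1}\beta\big(Cs+o(1)\big).$$

Therefore $\omega_n\to\omega$ in $L^1$.

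Suppose that $\tilde\rho_n\ne\rho_n$ along a subsequence. Put $w_n=(\tilde v_n-v_n)/\|\tilde v_n-v_n\|_\infty$ and $h_n=\omega_nw_n$. Then

$$w_n=K*h_n-2(\tau c_6-\eta_n)\int h_n-2y\cdot\int y'h_n .$$

The $w_n$ are uniformly Lipschitz, so a subsequence converges uniformly to some $w$ of norm one, and $h_n\to h=\omega w$ in $L^1$. Integrating the limiting equation against $h$ and using Lemma 3.3 gives $h=0$. The equation then gives $w=0$, a contradiction. ∎

## 4. From cities to the honeycomb

Define $m_\tau$ by $\sigma\sqrt{m_\tau}=2c_6\tau m_\tau^2$. By Lemma 3.1, as $\tau\to0$,

$$m_*\sim m_\tau,\qquad e_*+\bar e\sim3c_6\tau m_\tau,\qquad S(s^2m_\tau)\sim2c_6s\,\tau m_\tau^2,\tag{4.1}$$

the last relation being uniform for $s\ge0.03$.

We first fix $\tau$ small, and then take $\varepsilon$ small. Constants may depend on $\alpha,K,\tau$, but not on $\varepsilon$ or $\mathbb T$. Until the last step, the shortest nonzero vector of $\Gamma$ is assumed longer than a large constant, so that all local constructions are Euclidean.

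### 4.1. Formation of cities

**Lemma 4.1.** *There are constants $D,m_+,R$ such that every minimiser has the form*

$$\nu=\sum_i\varepsilon^{-2}\rho_i\Big(\frac{\cdot-x_i}\varepsilon\Big),\qquad J_\varepsilon(\nu)=\sum_iJ(\rho_i).$$

*The $x_i$ are distinct. Each $\rho_i$ is supported in $\overline B_D$, has barycentre $0$, and has mass $m_i\in[10^{-3}m_\tau,m_+]$. The distribution $\mu_i$ of the types choosing city $i$ is supported in $B(x_i,R)$.*

*Proof. Step 1: uniform bounds.* Suppose that the open set $O=\{\varphi>1\}$ is not empty. For $\gamma$-a.e. $(\theta,x)$ we have $\varphi(\theta)\ge V(\nu,x)\ge\varphi(x)$, so $\nu(O)\le|O|$. Thus $\nu\le1$ on a subset of $O$ of positive measure, where $\varphi\le V\le1$. This contradiction shows that $\varphi\le1$.

Consequently $(\varepsilon^2\nu)^\alpha\le1+K_\varepsilon*\nu$. So $\nu$ is bounded, and

$$\|\varepsilon^2\nu\|_\infty^\alpha\le1+\|K\|_1\|\varepsilon^2\nu\|_\infty.$$

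Hence $\varepsilon^2\nu\le M$ and $V\ge-M$, with $M=M(\alpha,K)$. Agents travel a distance at most $\sqrt{(1+M)/\tau}$, so balls of bounded radius have bounded $\nu$-mass. Moreover $\sqrt{\varphi+M}$ is $\sqrt\tau$-Lipschitz, being an essential infimum of such functions.

*Step 2: $\varphi\le-\bar e/4$.* Otherwise $\varphi\ge-\bar e/2$ on a disc $B$ of area $a/\tau$, where $a=a(\alpha,K)\le\bar e/10$. Remove a fraction $t$ of the agents with type in $B$. Their mass is $m=ta/\tau$. The removed density is at most $t\nu$, so Taylor's formula bounds the change of energy by

$$-t\int_B\varphi+\frac\alpha2M^\alpha tm .$$

Send these agents to a new city centred in $B$, with a profile optimal for $g(m)$. Transport costs at most $2am$, and attraction to the old population only lowers the energy. If $\nu'$ is the density of the new city, the additional congestion due to overlap is at most $C\varepsilon^2\int\nu\nu'$. Its average over the centre in $B$ is $O(\varepsilon^2)$.

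For some centre, the total change per unit mass is thus at most

$$\frac{\bar e}2+\frac\alpha2M^\alpha t+\frac{\bar e}5+\frac{g(m)}m+O(\varepsilon^2).$$

Since $g(m)/m\to-\bar e$ as $m\to\infty$, this is negative if $t$, then $\tau$, then $\varepsilon$ are small. This contradicts minimality.

It follows that $K_\varepsilon*\nu\ge\bar e/4$ on $\operatorname{supp}\nu$. Every ball of radius $\varepsilon$ centred there has mass at least $\underline m=\bar e/(4k(0))$. Define the cities as the classes of points of $\operatorname{supp}\nu$ joined by chains with steps at most $\varepsilon$. The local mass bound shows that they have diameter at most $D\varepsilon$ and mass in $[\underline m,m_+]$. Distinct cities do not interact. Let $x_i$ be their barycentres.

*Step 3: no city is small.* Suppose that we reallocate types among boundedly many nearby cities, possibly deleting or creating one. We can give each modified city an optimal profile, and shift it by $O(\varepsilon)$ to avoid overlaps. By minimality, the reallocation cannot lower

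$$\sum_i\Big(\tau\int|\theta-x_i|^2d\mu_i+S(m_i)\Big)$$

by more than $O(\varepsilon)$.

Let $b_i$ be the barycentre of $\mu_i$, and let $p(m)=S(m)/m$, which is continuous and strictly decreasing. Merging city $i$ into a nearby city $j$ with $m_j\ge m_i$ gives

$$\tau\big(|b_i-x_j|^2-|b_i-x_i|^2\big)\ge p(m_i)-p(2m_i)-O(\varepsilon).$$

In particular the centres are distinct.

Suppose that the smallest city $i$ has $m_i<10^{-3}m_\tau$. As $\tau\to0$, the infimum of $p(m)-p(2m)$ over $[\underline m,10^{-3}m_\tau]$ is equivalent to

$$2c_6(1-2^{-1/2})\sqrt{1000}\;\tau m_\tau>2.97\,\tau m_\tau .$$

So all other centres are at distance at least $1.7\sqrt{m_\tau}$ from $b_i$.

Consider the disc of area $m_\tau$ centred at $b_i$. A fraction at least $0.999$ of its types travel at least $1.1\sqrt{m_\tau}$, at a total cost exceeding $\tau m_\tau^2$. Gathering the whole disc in a new city at $b_i$ costs

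$$\frac{\tau m_\tau^2}{2\pi}+S(m_\tau)\le\frac12\tau m_\tau^2.$$

The cities that lose population have no increase in $S$, by Lemma 3.1. This is a contradiction. ∎

We take $m_-=10^{-3}m_\tau$, and enlarge $D$ and $m_+$ so that Lemma 3.4 applies.

### 4.2. Polygons

Let $P$ be a convex $n$-gon. Fejes Tóth's moment inequality [10] states that

$$\int_P|\theta-x|^2\ge c_n|P|^2,\qquad c_n=\frac{2+\cos(2\pi/n)}{3n\sin(2\pi/n)}.\tag{4.2}$$

We need a quadratic remainder; see [11, 13] for earlier stability versions. Let $H$ be a centred regular hexagon. If $n=6$, let $\delta(P,x)$ be the largest distance between corresponding vertices of $P$ and $x+\mathcal RH$, minimised over rotations $\mathcal R$ and truncated at $1$. If $n\ne6$, put $\delta(P,x)=1$. For $n=6$ and $|P|,|H|\in[m_-,m_+]$,

$$\int_P|\theta-x|^2-c_6|P|^2+(|P|-|H|)^2\ge c\,\delta(P,x)^2.\tag{4.3}$$

To prove both inequalities, cut $P$ into triangles from its centroid $b$. Let $A_j$ be their areas, $\vartheta_j$ their angles at $b$, and $l_j,l_{j+1}$ the lengths of their sides issuing from $b$. Then

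$$\int_P|\theta-x|^2=|P||x-b|^2+\sum_j\frac{A_j}6(l_j-l_{j+1})^2+\sum_j\frac{A_j^2}{q(\vartheta_j)},\qquad q(\vartheta)=\frac{3\sin\vartheta}{2+\cos\vartheta}.$$

With $q_j=q(\vartheta_j)$ and $\mathsf q=\sum q_j$, the last sum equals

$$\frac{|P|^2}{\mathsf q}+\sum_jq_j\Big(\frac{A_j}{q_j}-\frac{|P|}{\mathsf q}\Big)^2 .$$

Since $q''=-6\sin\vartheta(1-\cos\vartheta)/(2+\cos\vartheta)^3<0$ on $(0,\pi)$, we get (4.2). For $n=6$, a small deficit controls in turn the squared deviations of the angles, the areas and the lengths, as well as $|x-b|^2$. This gives (4.3).

The next lemma is a version of the convexity inequality of [5] that tolerates the errors in (4.1).

**Lemma 4.2.** *Let $\kappa=0.0009\,\tau m_\tau^2$. For $n\ge3$, $n\ne6$ and $m\ge10^{-3}m_\tau$,*

$$\tau c_nm^2+g(m)-e_*m+\kappa(n-6)\ge c>0.$$

*Proof.* Put $\Pi(s)=c_6s(s-1)^2(s+2)$. By (4.1), it suffices to check, for $s\ge0.03$, that

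$$\Pi(s)+(c_n-c_6)s^4+0.0009(n-6)\ge10^{-5}\max(1,s^4).$$

To six decimal places, $c_3,\dots,c_7$ are $0.192450$, $0.166667$, $0.161856$, $0.160375$ and $0.159789$. Also $c_n>1/(2\pi)>0.159154$.

For $n<6$ we have $c_n-c_6\ge0.0014(6-n)$, which settles $s\ge0.9$. On $[0.03,0.9]$, the function $\Pi$ is log-concave and exceeds $0.004$ at both ends, while $0.0009(6-n)\le0.0027$.

For $n>6$ we have $c_6-c_n\le0.00062(n-6)$, which settles $s\le1.09$. For $s\ge1.09$, the quotient $\Pi(s)/s^4$ is increasing and exceeds $0.003$, while $c_6-c_n<0.00123$. ∎

### 4.3. Construction of the honeycomb by Kantorovich duality

Fix an orientation of the hexagons. Let $\mathcal A_s$ consist of the measures in $\mathcal A$ invariant under their twelve symmetries. For $\rho\in\mathcal A_s$, let $H_\rho$ be the centred regular hexagon of area $m(\rho)$.

By Brenier's theorem [19], the optimal transport from $1_{H_\rho}$ to $\rho$ is the gradient of a convex function $u$, unique up to a constant. Normalise $u$ to have mean zero on $\partial H_\rho$. Define $U$ on $\overline B_D$, and extend $u$ to $\mathbb R^2$, by

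$$U(y)=\max_{\theta\in H_\rho}(\theta\cdot y-u(\theta)),\qquad u(\theta)=\max_{y\in\overline B_D}(\theta\cdot y-U(y)).$$

Both functions are invariant, uniformly Lipschitz and locally uniformly bounded. By uniqueness, they depend continuously on $\rho$ for locally uniform convergence. They satisfy

$$\theta\cdot y\le u(\theta)+U(y),\tag{4.4}$$

with equality on the optimal plan.

For $\rho'\in\mathcal A$, set

$$\Phi_\rho(\rho')=J(\rho')+\tau c_6m(\rho')^2+\Big|\int y\rho'\Big|^2+\tau\int(\varepsilon^2|y|^2-2\varepsilon U)\rho'-2\tau\varepsilon\int_{H_\rho}u .$$

The minimum $e(\rho)$ of $\Phi_\rho/m$ on $\mathcal A$ is $e_*+O(\varepsilon)$. Up to a constant, $\Phi_\rho-e(\rho)m$ is therefore $\mathcal G_W$ with $\|W\|_{W^{1,\infty}}=O(\varepsilon)$. By Lemma 3.4 the minimiser is unique. Hence it belongs to $\mathcal A_s$ and depends weak-$*$ continuously on $\rho$.

Schauder's theorem gives a fixed point $\rho_\varepsilon$. From now on $H,u,U,\Phi$ and $e_\varepsilon=e(\rho_\varepsilon)$ refer to it. Then

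$$\Phi(\rho)-e_\varepsilon m(\rho)\ge\eta\,(m(\rho)-|H|)^2\qquad(\rho\in\mathcal A),\tag{4.5}$$

and the left-hand side vanishes only at $\rho_\varepsilon$.

In (2.1), send each hexagon optimally to its own city. By the equality case of (4.4), the energy per hexagon is $\Phi(\rho_\varepsilon)=e_\varepsilon|H|$. So (2.1) has energy at most $e_\varepsilon$ per unit area.

### 4.4. Proof of Theorem 2.1

Let $\nu$ be a minimiser, decomposed as in Lemma 4.1. Kantorovich duality for the transport from $\mu$ to $\sum m_i\delta_{x_i}$ gives numbers $a_i$ such that, with

$$\pi_i=d(\cdot,x_i)^2+a_i,\qquad\psi=\min_i\pi_i,$$

the cell $P_i=\{\pi_i=\psi\}$ has area $m_i$. Lifted to the plane, these cells form an edge-to-edge periodic tiling by convex polygons. If $n_i$ is the number of sides of $P_i$, Euler's formula gives

$$\sum_i(n_i-6)\le0.\tag{4.6}$$

Set $\Delta_i=\int(\pi_i-\psi)\,d\mu_i\ge0$. Then

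$$\sum_i\int|\theta-x_i|^2d\mu_i=\sum_i\Big(\int_{P_i}|\theta-x_i|^2+\Delta_i\Big).\tag{4.7}$$

Let $\delta_i=\delta(P_i,x_i)$, and let $\mathcal R_i$ be a rotation realising it, chosen arbitrarily if $\delta_i=1$. Put $u_i=u(\mathcal R_i^{-1}(\cdot-x_i))$.

The next lemma is what makes the honeycomb exactly optimal: its right-hand side has no term linear in $\delta_i$.

**Lemma 4.3 (Cancellation).**

$$\sum_i\Big(\int u_i\,d\mu_i-\int_Hu\Big)\le C\sum_i(\delta_i^2+\Delta_i).$$

*Proof.* Fix a small $\delta_0$. Call $i$ *regular* if $P_i$ and its six neighbours all have $\delta\le\delta_0$. Let $N'$ be the number of cells with $\delta>\delta_0$. By (4.6) these have at most $6N'$ sides in total. So the number of irregular indices is at most $7N'\le C\sum\delta_i^2$.

Each irregular index contributes $O(1)$ to the sum. Since $\sum_i\mu_i=\mu$ and the masses are bounded, the left-hand side equals

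$$\sum_{i\text{ regular}}\Big(\int_{P_i}u_i-\int_Hu\Big)+\sum_{i,j\text{ regular}}\int_{P_j}(u_i-u_j)\,d\mu_i+O\Big(\sum_i\delta_i^2\Big).$$

For the first sum, move the vertices of $x_i+\mathcal R_iH$ linearly to those of $P_i$. The normal velocity is $O(\delta_i)$ and is affine on each side. On each side of $H$, the function $u$ has mean zero and is even about the midpoint. Hence the initial derivative of the integral of $u_i$ vanishes. Since $u$ is Lipschitz, the total change is $O(\delta_i^2)$.

For the second sum, suppose first that $P_i$ and $P_j$ share a side. Let $t(\theta)$ be the distance to the line through it, and let $\delta=\delta_i+\delta_j$. Reflection in this line maps $x_i+\mathcal R_iH$ to $x_j+\mathcal R_jH$ up to $O(\delta)$. By invariance of $u$, on $P_j$ we have

$$|u_i-u_j|\le C(t+\delta),\qquad\pi_i-\psi=2|x_i-x_j|\,t\ge ct.$$

Since $\mu_i\le\mu$,

$$\int_{P_j}(t+\delta)\,d\mu_i\le2\int_{P_j}t\,d\mu_i+\delta\,|P_j\cap\{t\le\delta\}|\le C(\Delta_i+\delta^2).$$

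Each regular index belongs to at most six such pairs.

Finally, let $j\ne i$ be regular and not adjacent to $i$. The cell $P_i$ and its neighbours cover a fixed neighbourhood of $P_i$ up to an area $O(\delta_0)$. The nearly regular hexagon $P_j$ is therefore at distance at least $c$ from $P_i$. Comparison with the six neighbours gives $\pi_i-\psi\ge c\operatorname{dist}(\cdot,P_i)$ on $B(x_i,R)$. So all these terms together contribute at most $C\Delta_i$. ∎

We can now conclude. Express each profile $\rho_i$ in the frame $\mathcal R_i$. For $x=x_i+\varepsilon\mathcal R_iy$, inequality (4.4) gives

$$|\theta-x|^2\ge|\theta-x_i|^2-2\varepsilon u_i(\theta)-2\varepsilon U(y)+\varepsilon^2|y|^2.$$

Integrating and using (4.6) and (4.7), we obtain

$$E_\varepsilon(\nu)-e_\varepsilon|\mathbb T|\ge\sum_i(\Xi_i+\tau\Delta_i)-2\tau\varepsilon\sum_i\Big(\int u_i\,d\mu_i-\int_Hu\Big),$$

where

$$\Xi_i=\tau\Big(\int_{P_i}|\theta-x_i|^2-c_6m_i^2\Big)+\Phi(\rho_i)-e_\varepsilon m_i+\kappa(n_i-6).$$

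If $n_i=6$, then $\Xi_i\ge c\delta_i^2$ by (4.2), (4.3) and (4.5). If $n_i\ne6$, then $\Xi_i\ge c-C\varepsilon$ by (4.2) and Lemma 4.2. For small $\varepsilon$, Lemma 4.3 thus yields

$$E_\varepsilon(\nu)-e_\varepsilon|\mathbb T|\ge\frac12\sum_i(\Xi_i+\tau\Delta_i)\ge c\sum_i(\delta_i^2+\Delta_i).\tag{4.8}$$

This proves the lower bound for minimisers, hence for every $\nu$.

A density attaining the bound is a minimiser, and all its $\delta_i,\Delta_i,\Xi_i$ vanish. Its cells are then copies of $H$ centred at the $x_i$, so they form a honeycomb. Moreover $\mu_i=1_{P_i}$, and $\rho_i=\rho_\varepsilon$ by (4.5). Purity follows from Brenier's theorem. The converse was proved in Section 4.3.

For an arbitrary torus, lift $\nu$ to $\mathbb R^2/n\Gamma$ with $n$ large. This does not increase the energy per unit area, so both the bound and its equality case follow. ∎

**Incompatible tori.** On $\mathbb R^2/t\Gamma$, with $\Gamma$ arbitrary and $t$ large, use the honeycomb in the hexagons contained in a fundamental domain, and let the other agents stay at home. The energy is at most $e_\varepsilon|\mathbb T|+O(t)$. By (4.8), a minimiser satisfies $\sum\delta_i^2=O(t)$, whereas its number of cities is of order $t^2$.

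## 5. From the honeycomb to a hierarchy

We now prove Theorem 2.2. The torus and $\tau$ are fixed, and constants may depend on both. From Section 3 we use only Lemma 3.1.

### 5.1. The limit problem

**Lemma 5.1.** *Every cluster point of minimisers of $E_\varepsilon$ minimises*

$$E_0(\nu)=\tau\mathcal W_2^2(\mu,\nu)+\sum_xg(\nu(\{x\})),\qquad g(0)=0.$$

*Proof.* The transport term is weak-$*$ continuous. Let $\nu_\varepsilon\to\nu$ and $\delta>0$. Surround the atoms of mass at least $\delta$ by small disjoint discs $B_i$ with $\nu(\partial B_i)=0$. Uniformly for $x$ outside these discs, $\nu_\varepsilon(B(x,\varepsilon))\le\delta+o(1)$. Hence

$$\liminf J_\varepsilon(\nu_\varepsilon)\ge\sum_ig(\nu(B_i))-k(0)\delta|\mathbb T|.$$

Shrinking the discs and letting $\delta\to0$ gives $\liminf E_\varepsilon(\nu_\varepsilon)\ge E_0(\nu)$.

Conversely, suppose that $\nu$ consists of finitely many atoms and a bounded density. Replacing each atom by a city with an optimal profile gives $\limsup\min E_\varepsilon\le E_0(\nu)$. Any other $\nu$ is approximated in energy by such measures: mollify everything except its largest atoms. ∎

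The types sent to an atom of mass $m$ pay at least $\tau m^2/(2\pi)$ in transport, and $g(m)>-k(0)m^2/2$. Since $E_0(\mu)=0$, this proves assertion 1.

Now let $\tau<\pi k(0)$, and let $\nu$ minimise $E_0$, with atoms $m_i\delta_{x_i}$. Let $\lambda_i$ be the multiplier of an optimal profile of mass $m_i$. Set

$$R_i^2=\lambda_i/\tau,\qquad\pi_i=d(\cdot,x_i)^2-R_i^2 .$$

Agents going to the diffuse part of $\nu$ stay at home, since this lowers their transport cost and changes no atom. Next, transfer a small mass of types between two atoms, or between an atom and home. By (3.2), almost every type chooses an option realising the minimum of $0,\pi_1,\pi_2,\dots$. Ties are negligible.

Lifted to the plane, the market area $C_i$ of atom $i$ is therefore the intersection of the disc $B_i=B(x_i,R_i)$ with countably many half-planes. Since $\lambda_i\le k(0)m_i$,

$$C_i\text{ is convex},\qquad C_i\subset B_i,\qquad|C_i|=m_i\ge\frac{\tau}{k(0)}R_i^2.\tag{5.1}$$

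The inradius of a planar convex set is at least its area divided by its perimeter. So $C_i$ contains a disc of radius $cR_i$.

### 5.2. The upper bound

By Lemma 3.1, there is $\delta>0$ such that, for all small $A$,

$$\frac\tau{2\pi}+\frac{g(A)}{A^2}+k(0)\delta<0.$$

Every disc of small area $A$ meets some $C_i$ with $m_i\ge\delta A$. Otherwise, send all its types to its centre. By (3.2) and the subadditivity of $g$, the energy would change by at most $\tau A^2/(2\pi)+g(A)+k(0)\delta A^2<0$.

Shrink this $C_i$ towards a point of the intersection. We see that every small disc of radius $r$ contains a disc of radius $cr$ lying in a single market area.

Subdivide a fundamental parallelogram repeatedly into $N^2$ equal pieces. If $N$ is large, every piece has a child lying in a single market area. So the pieces of generation $j$ that lie in no single market area have total area at most $(1-N^{-2})^j|\mathbb T|$.

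Up to a null set, these pieces cover the types who stay at home and all $C_i$ with $m_i<N^{-2j}|\mathbb T|$. Since $m_i<|\mathbb T|/n$ for $i>n$,

$$\Sigma_n\le(1-N^{-2})^j|\mathbb T|\qquad(n\ge N^{2j}).$$

This proves assertion 2.

### 5.3. The lower bounds

Keep only the first $n$ atoms, and consider the cells $P_i=\{\pi_i=\min_{j\le n}\pi_j\}$. Lifted to the plane, they are convex polygons, say with $k_i\ge3$ sides, and $P_i\supset C_i$. As in (4.6),

$$\sum_{i\le n}k_i\le6n,\qquad\Sigma_n=\sum_{i\le n}(|P_i|-m_i).\tag{5.2}$$

At least $n/4$ of these polygons have at most six sides.

A polygon with at most six sides inside a disc of radius $R$ has area at most $\frac{3\sqrt3}2R^2$. Suppose that $\tau>\frac{3\sqrt3}2k(0)$ and $k_i\le6$. By (5.1), $P_i$ contains a point at distance $(1+c)R_i$ from $x_i$. It also contains a disc of radius $cR_i$ inside $B_i$. By convexity,

$$|P_i|-m_i\ge|P_i\setminus B_i|\ge c'm_i.$$

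Consequently, with $c''=c'/4$,

$$\Sigma_n\ge c''nm_n=c''n(\Sigma_{n-1}-\Sigma_n).$$

In particular $\Sigma_n>0$ whenever $m_n>0$. Since $\nu$ is purely atomic, it has infinitely many atoms. Iterating $\Sigma_n\ge\Sigma_{n-1}/(1+1/(c''n))$ proves assertion 3.

For assertion 4, fix $\eta>0$. If $\tau/(\pi k(0))$ is close enough to $1$, depending only on $\eta$, then (5.1) shows that $C_i$ contains a disc of area $(1-\eta)m_i$. A convex $k$-gon containing a disc has at least $\frac k\pi\tan\frac\pi k\ge1+\frac{\pi^2}{3k^2}$ times its area. By (5.2),

$$\Sigma_n\ge\sum_{i\le n}m_i\phi(k_i),\qquad\phi(k)=\Big((1-\eta)\frac{\pi^2}{3k^2}-\eta\Big)_+ .$$

Rearranging the $k_i$ in nonincreasing order only lowers the right-hand side, so we assume this order.

Suppose that $\liminf n^{4/5}\Sigma_n=0$. Then there are arbitrarily large $n$ such that $\Sigma_j\ge(n/j)^{4/5}\Sigma_n$ for all $1\le j\le n$. Since $\phi(k_i)$ is nonnegative and nondecreasing in $i$, summation by parts gives

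$$1\ge\sum_{i=2}^n\Big[\Big(\frac n{i-1}\Big)^{4/5}-\Big(\frac ni\Big)^{4/5}\Big]\phi(k_i)\ge\frac4{5n}\sum_{i=2}^n\Big(\frac in\Big)^{-9/5}\phi(k_i).$$

Keep only the indices $i>sn$, where $0<s<1$. By Hölder's inequality and (5.2),

$$\frac1n\sum_{sn<i\le n}\Big(\frac in\Big)^{-9/5}k_i^{-2}\ge\frac1{36}\Big(\frac1n\sum_{sn<i\le n}\Big(\frac in\Big)^{-3/5}\Big)^3.$$

Letting $n\to\infty$, we obtain

$$1\ge(1-\eta)\frac{25\pi^2}{216}(1-s^{2/5})^3-\eta s^{-4/5}.$$

Since $25\pi^2/216>1.14$, this fails if $s$ and then $\eta$ are small universal constants. Hence $\Sigma_n\ge cn^{-4/5}$.

Finally, if $\sum\sqrt{m_i}$ were finite, monotonicity would give $m_n\le Cn^{-2}$ and $\Sigma_n\le C/n$, a contradiction. The isoperimetric inequality gives the statement about perimeters. ∎

This divergence is an analogue, for slightly overlapping discs, of Wesler's theorem on disc packings of full measure [22]; see also [16]. The use of circumscribed polygons to bound the area left uncovered by a packing is classical [10, 12].

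## References

1. G. Alberti and G. Bellettini, *A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies*, European J. Appl. Math. 9 (1998).
2. A. Blanchet and G. Carlier, *Optimal transport and Cournot-Nash equilibria*, arXiv:1206.6571.
3. A. Blanchet and G. Carlier, *From Nash to Cournot-Nash equilibria via the Monge-Kantorovich problem*, arXiv:1404.5485.
4. D. P. Bourne and R. Cristoferi, *Asymptotic optimality of the triangular lattice for a class of optimal location problems*, arXiv:2012.12129.
5. D. P. Bourne, M. A. Peletier and F. Theil, *Optimality of the triangular lattice for a particle system with Wasserstein interaction*, arXiv:1212.6973.
6. A. Burchard, *Cases of equality in the Riesz rearrangement inequality*, Ann. of Math. 143 (1996).
7. W. Christaller, *Die zentralen Orte in Süddeutschland*, Fischer, 1933.
8. M. G. Delgadino, X. Yan and Y. Yao, *Uniqueness and non-uniqueness of steady states of aggregation-diffusion equations*, arXiv:1908.09782.
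9. Y. Deng, *Quantitative stability of aggregation-diffusion under local attraction*, arXiv:2610.07264.
10. L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.
11. G. Fejes Tóth, *A stability criterion to the moment theorem*, Studia Sci. Math. Hungar. 38 (2001).
12. L. Fejes Tóth, *Regular Figures*, Pergamon, 1964.
13. P. M. Gruber, *Optimal configurations of finite sets in Riemannian 2-manifolds*, Geom. Dedicata 84 (2001).
14. W.-T. Hsu, *Central place theory and city size distribution*, Economic Journal 122 (2012).
15. K. Ikeda and K. Murota, *Bifurcation Theory for Hexagonal Agglomeration in Economic Geography*, Springer, 2014.
16. D. G. Larman, *On the Besicovitch dimension of the residual set of arbitrarily packed disks in the plane*, J. London Math. Soc. 42 (1967).
17. A. Lösch, *Die räumliche Ordnung der Wirtschaft*, Fischer, 1940.
18. M. Osawa, T. Akamatsu and Y. Kogure, *Most likely retail agglomeration patterns: potential maximization and stochastic stability of spatial equilibria*, arXiv:2011.06778.
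19. C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
20. *Crystallization in the two-dimensional liquid drop model*, arXiv:2612.33577.
21. *Origin of power laws and their spatial fractal structure for city-size distributions*, arXiv:2207.05346.
22. O. Wesler, *An infinite packing theorem for spheres*, Proc. Amer. Math. Soc. 11 (1960).
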